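# A One-Stage Proof of Asymptotic Normality under Outcome-Dependent Right Censoring

Claude

*Autonomous unpublished manuscript*

## Summary

When a covariate is right-censored and the censoring depends on the outcome, regression parameters can be estimated by augmented inverse probability weighting (AIPW). Vazquez and others (2025) state that this estimator is consistent and asymptotically normal, with a sandwich variance that reflects the estimated weights. The standard proof has two stages, one for consistency and one for the limiting distribution, each with its own uniform law of large numbers. We give a self-contained proof in one stage. A single uniform law, applied to a normalized remainder, bounds the error of every solution of the estimating equations, and both conclusions follow from that bound. The argument needs a derivative only at the true parameter. It also covers the companion maximum likelihood estimator (MLE), after a correction that we show to be necessary.

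*Key words:* Asymptotic normality; Censored covariate; Estimating equations; Inverse probability weighting; Sandwich variance.

## 1. Introduction

Many regressions use an event time as a covariate, although the event has not occurred for everyone by the end of follow-up. In *economics* the covariate may be the length of an unemployment spell (Lv and others, 2017), and in *Alzheimer disease* research a parent's age at dementia onset (Atem and others, 2017). In *Huntington disease* it is the time to cognitive impairment, and the chance of observing that time may depend on the clinical score being modeled.

The model is $Y=m(X,Z;\beta)+\epsilon$, where $\epsilon\sim\mathrm{Normal}(0,\sigma^2)$ given $(X,Z)$, and the target is $\theta=(\beta,\sigma)$. We observe $n$ independent copies of $O=(Y,W,\Delta,Z)$, where $W=\min(X,C)$ and $\Delta=I(X\le C)$. The censoring time $C$ may depend on $Y$, subject to $C\perp X\mid(Y,Z)$.

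Weighted estimators for this setting were studied by Lv and others (2017) and Matsouaka and Atem (2020). Vazquez and others (2025) added an augmentation term, and their main result, Theorem 1, gives the limiting distribution of the resulting estimator. They verify unbiasedness and refer to general theory for the remaining steps (Newey and McFadden, 1994; Tsiatis, 2006; Vazquez and others, 2024). Han and others (2026) have since constructed a doubly robust estimator.

The simplest complete proof known to us stacks the estimating equations (Newey, 1984) and proceeds in two stages (Newey and McFadden, 1994, Theorems 2.6, 3.4 and 6.1). A uniform law for the estimating function first gives consistency. A mean value expansion, a second uniform law for the derivative, and the inversion of a random matrix then give normality. Contraction arguments treat the solution near the truth, but they need a derivative throughout a ball and a further argument to exclude distant solutions (Jacod and Sørensen, 2018; Kuchibhotla, 2018). Convexity merges the two stages (Hjort and Pollard, 1993), but it is unavailable for an arbitrary augmentation.

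In this paper we merge the stages without convexity. Divide the first-order remainder of the estimating function by the distance to the true parameter. The quotient is continuous on the *whole* parameter set, so the elementary uniform law applies to it. This one application controls nearby and distant solutions together.

The ingredients are classical. The normalized remainder is used by Pollard (1985), the linear lower bound on the mean by Huber (1967), and the inequality for the rate by van der Vaart (1998, proof of Theorem 5.21). These authors work near the truth, with consistency already in hand. A local bound on difference quotients is also a hypothesis in Han (2024, Corollary 7.1). Our contribution is to use these devices globally, which makes the consistency stage unnecessary.

Section 2 sets out the hypotheses and two cautions about the original statements. Section 3 states the theorems, and Section 4 discusses their scope. All proofs are in the Supplementary Material below.

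## 2. A cautionary note on the hypotheses

We write $\mathbb P_n$ for the sample average, $\|\cdot\|$ for the Euclidean or operator norm, and $v^{\otimes2}=vv^{\rm T}$. Let $S(y,x,z;\theta)=\partial\log f_{Y|X,Z}(y,x,z;\theta)/\partial\theta$. For a parametric censoring density, such as that of a Weibull accelerated failure time (AFT) model, put

$$
\pi(y,w,z;\eta)=\int_w^\infty f_{C|Y,Z}(c,y,z;\eta)\,dc,\qquad
p_\eta=\pi(Y,W,Z;\eta)^{\Delta}f_{C|Y,Z}(W,Y,Z;\eta)^{1-\Delta}.
$$

We assume that $\pi(Y,X,Z;\eta_0)>0$ almost surely. The estimating functions are

$$
\Phi_{\rm AIPW}=\frac{\Delta S(Y,W,Z;\theta)}{\pi(Y,W,Z;\eta)}+\Big\{1-\frac{\Delta}{\pi(Y,W,Z;\eta)}\Big\}\Psi(Y,Z;\theta,\eta),
\qquad
\Phi_{\rm AFT}=\frac{\partial\log p_\eta}{\partial\eta},
$$

where the augmentation $\Psi$ is arbitrary. The second function is the likelihood score in equation (3.1) of Vazquez and others (2025). Let $t=(\theta,\eta)$, and stack the two functions into a vector $\psi_t$. The estimator $\hat t=(\hat\theta,\hat\eta)$ solves

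$$
\mathbb P_n\psi_t=0. \tag{2.1}
$$

### 2.1 Regularity conditions

Let $K$ be a compact parameter set with the true value $t_0$ in its interior.

**(R1)** Almost surely, $\psi_t$ is continuous on $K$, has a derivative $D$ at $t_0$, and satisfies $\|\psi_t-\psi_{t_0}\|\le L\|t-t_0\|$ on $K$, where $L=L(O)$ is integrable.

**(R2)** $E\|\psi_{t_0}\|^2<\infty$, and $J=E(D)$ is invertible.

**(R3)** $M(t)=E\psi_t$ has no zero in $K\setminus\{t_0\}$.

These conditions ask no more than the original proof does. Vazquez and others list compactness, an integrable envelope, and conditions on the expected derivatives at $t_0$. The general results they invoke, applied to the pair $(\theta,\eta)$, use an integrable envelope $F$ on $K$, continuity, an interior true value, (R2) and (R3). They also use a continuous derivative bounded by an integrable $F_1$ on a ball of some radius $a$ about $t_0$. Condition (R1) then holds with $L=F_1+2F/a$, the first term covering the ball and the second its complement.

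The listed conditions alone do not suffice, even for a smooth and identified model.

**Proposition 1.** *There is a correctly specified model, with $\pi(Y,X,Z;\eta)$ bounded away from $0$ and $1$, in which $\psi_t$ is infinitely differentiable, $E\sup_K\|\psi_t\|<\infty$, and (R2) and (R3) hold, but (2.1) has consistent solutions with $n^{1/2}\|\hat\theta-\theta_0\|\to_p\infty$.*

Thus the integrable bound in (R1) cannot simply be deleted.

### 2.2 A biased nuisance estimator

The MLE uses a model $f_{X|Z}(x,z;\gamma)$ and the estimating function

$$
\Phi_{\rm MLE}=\Delta S(Y,W,Z;\theta)+(1-\Delta)
\frac{\int_W^\infty S(Y,x,Z;\theta)f_{Y|X,Z}(Y,x,Z;\theta)f_{X|Z}(x,Z;\gamma)\,dx}
{\int_W^\infty f_{Y|X,Z}(Y,x,Z;\theta)f_{X|Z}(x,Z;\gamma)\,dx}.
$$

Theorem 2 of Vazquez and others (2025) estimates $\gamma$ by an AFT fit to $(W,\Delta,Z)$. Such a fit treats $C$ and $X$ as independent given $Z$, although both are related to $Y$.

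**Proposition 2.** *There is a model with $C\perp X\mid(Y,Z)$ and a correctly specified exponential AFT density $f_{X|Z}$ in which, when $\gamma$ is estimated in this way, no sequence of solutions of $\mathbb P_n\Phi_{\rm MLE}=0$ is consistent for $\theta_0$.*

That theorem therefore needs the correction given in Section 3.2. The AIPW estimator is unaffected, because its censoring model conditions on $Y$.

## 3. Consistent and asymptotically normal estimators

### 3.1 Augmented inverse probability weighted estimator

Because $\Phi_{\rm AFT}$ does not involve $\theta$,

$$
J=\begin{pmatrix}A&G\\0&H\end{pmatrix},\qquad
A=E\frac{\partial\Phi_{\rm AIPW}}{\partial\theta^{\rm T}},\quad
G=E\frac{\partial\Phi_{\rm AIPW}}{\partial\eta^{\rm T}},\quad
H=E\frac{\partial\Phi_{\rm AFT}}{\partial\eta^{\rm T}}.
$$

Let $B=E\{(\Phi_{\rm AIPW}-GH^{-1}\Phi_{\rm AFT})^{\otimes2}\}$. All of these quantities are evaluated at $t_0$.

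**Theorem 1.** *Assume that $C\perp X\mid(Y,Z)$, that $f_{C|Y,Z}$ is correctly specified, and that (R1)–(R3) hold. Let $\hat t$ be any estimator that, with probability tending to one, lies in $K$ and solves (2.1). Then $\hat t-t_0=O_p(n^{-1/2})$, so $\hat\theta$ is consistent, and*

$$
n^{1/2}(\hat\theta-\theta_0)\to_d\mathrm{Normal}(0,\,A^{-1}BA^{-\rm T}).
$$

*In addition:*

*(i) With probability tending to one, (2.1) has a solution in $K$.*

*(ii) Without (R3), a consistent sequence of solutions still exists, and every such sequence has the limit above.*

*(iii) If $\psi_t$ has a continuous derivative with an integrable envelope near $t_0$, then replacing $E$ by $\mathbb P_n$ and $t_0$ by $\hat t$ in $A^{-1}BA^{-\rm T}$ gives a consistent variance estimator.*

The displayed limit is that of Theorem 1 of Vazquez and others (2025). Their main text prints the last factor as $A^{\rm T}$, while their supplement has the correct $A^{-\rm T}$. Their assumption that $C$ does depend on $Y$ is not needed. Taking $\Psi=0$ gives the unaugmented estimator, and deleting the $\eta$ block gives the case of known weights.

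The proof shows that every solution in $K$ satisfies

$$
(c-e_n)\,\|\hat t-t_0\|\le\|\mathbb P_n\psi_{t_0}\|,
$$

where $c>0$ is a constant and $e_n\to0$. Table 1 lists what this saves.

| | Two-stage proof | Present proof |
|---|---|---|
| Uniform laws | two | one |
| Consistency | proved first, separately | implied by the rate |
| Expansion | at random intermediate points | definition of the derivative at $t_0$ |
| Inversion of a random matrix | needed | not needed |
| Derivative of $\psi_t$ | continuous near $t_0$ | exists at $t_0$ |

**Table 1. Requirements for proving consistency and the normal limit.**

### 3.2 Maximum likelihood estimator

The same argument applies to the MLE once $\gamma$ is estimated from an unbiased equation. One choice is the score of the observed-data likelihood, which retains the outcome model. Han and others (2026) use this choice, noting that the two models do not separate in the likelihood.

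**Theorem 2.** *Assume that $C\perp X\mid(Y,Z)$, that $f_{X|Z}$ is correctly specified, and that $S(Y,X,Z;\theta_0)$ is integrable. Let $t=(\theta,\gamma)$, and let $\psi_t$ stack $\Phi_{\rm MLE}$ with an estimating function $\Phi_\gamma$ that has mean zero at $t_0$. Under (R1)–(R3), any estimator $\hat t$ as in Theorem 1 satisfies*

$$
n^{1/2}(\hat t-t_0)\to_d\mathrm{Normal}\{0,\,J^{-1}E(\psi_{t_0}^{\otimes2})J^{-\rm T}\}.
$$

*If $\Phi_\gamma$ does not involve $\theta$, the limiting variance of $n^{1/2}(\hat\theta-\theta_0)$ is $A^{-1}BA^{-\rm T}$, with $(\Phi_{\rm MLE},\Phi_\gamma,\gamma)$ in place of $(\Phi_{\rm AIPW},\Phi_{\rm AFT},\eta)$.*

## 4. Discussion

The censoring mechanism enters the proof only through the identity $M(t_0)=0$. The augmentation has no bearing on identification. By (S.2) below, (R3) holds whenever $\eta_0$ is the only zero of the expected censoring score and $\theta_0$ is the only zero of the expected uncensored regression score.

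Finite variance, which any version of Theorem 1 requires, should be checked in applications. For $\Psi=0$ we have $E\|\Phi_{\rm AIPW}\|^2=E(\|S\|^2/\pi)$. If the Weibull log-scale is linear in $Y$ with nonzero slope, then $1/\pi$ grows doubly exponentially in one tail of the normal outcome, and this expectation is infinite. The model in Section S.2, with $\Psi=0$, is an outcome-dependent example in which all of the conditions hold.

# Supplementary Material

## S.1 Introduction

Sections S.2 and S.3 prove the propositions, and Sections S.4 and S.5 prove the theorems. The proof of Theorem 1 does not use the propositions. Its only auxiliary result is the classical uniform law (Jennrich, 1969), whose proof we include.

**Lemma S1.** *Let $h_t(O)$ be almost surely continuous on a compact set $K$, with $E\sup_K\|h_t\|<\infty$. Then $Eh_t$ is continuous, and $\sup_K\|\mathbb P_nh_t-Eh_t\|\to0$ almost surely.*

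*Proof.* Let $\omega_a=\sup\{\|h_s-h_t\|:s,t\in K,\ \|s-t\|\le a\}$. By uniform continuity and dominated convergence, $E\omega_a\to0$ as $a\downarrow0$, so $Eh_t$ is continuous. For a finite $a$-net $N\subset K$, the strong law gives

$$
\sup_K\|\mathbb P_nh_t-Eh_t\|\le\max_N\|\mathbb P_nh_t-Eh_t\|+\mathbb P_n\omega_a+E\omega_a\to2E\omega_a .
$$

Let $a\downarrow0$ along a sequence. $\square$

## S.2 Proof of Proposition 1

Let $X\sim\mathrm{Uniform}(1,2)$, $Z\sim\mathrm{Uniform}(0,1)$ and $\epsilon$ be independent, and let $Y=\beta+X+\epsilon$. Given $(Y,X,Z)$, let $C$ be exponential with mean $\exp(\eta\tanh Y)$. Take $(\beta_0,\sigma_0,\eta_0)=(0,1,1)$ and $K=[-1,1]\times[1/2,2]\times[0,2]$. Then $\pi(Y,X,Z;\eta)$ is bounded away from $0$ and $1$ on $K$.

The score $\Phi_{\rm AFT}=\{We^{-\eta\tanh Y}-(1-\Delta)\}\tanh Y$ has a negative derivative in $\eta$ almost surely. At $\eta_0$, identity (S.2) gives

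$$
E\Phi_{\rm AIPW}=\big(-\beta/\sigma^2,\ (1+\beta^2-\sigma^2)/\sigma^3\big)^{\rm T}
$$

for every integrable $\Psi$. Hence (R3) holds for every such $\Psi$. For $\Psi=0$, both $\psi_t$ and its derivative are bounded by a multiple of $1+\epsilon^2$, and $A=\mathrm{diag}(-1,-2)$. So (R1) and (R2) also hold when $\Psi=0$.

Now let $b$ be a smooth function supported in $[-1/4,1/4]$ that takes both values $\pm1$. Set

$$
\Psi=(\sigma^{-2}g(z;\beta),\,0)^{\rm T},\qquad g(z;\beta)=z^{-3/4}\,b\{(\beta-z^{1/3})/z\}.
$$

This augmentation is smooth and has an integrable envelope. It vanishes unless $\beta\in I_z=[z^{1/3}-z/4,\ z^{1/3}+z/4]$, and the left endpoint of $I_z$ is positive and increasing in $z$. It therefore changes neither $\psi_{t_0}$ nor $D$, and (R2) still holds.

Write $R=\Delta/\pi(Y,W,Z;\hat\eta)$. The equations for $\theta$ are

$$
\mathbb P_n\{R(\epsilon-\beta)\}+\mathbb P_n\{(1-R)g(Z;\beta)\}=0,\qquad
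\sigma^2=\mathbb P_n\{R(\epsilon-\beta)^2\}/\mathbb P_nR .
$$

Theorem 1 with $\Psi=0$ gives $\hat\eta-\eta_0=O_p(n^{-1/2})$. The weights are uniformly Lipschitz in $\eta$, so $\mathbb P_n(R\epsilon)=O_p(n^{-1/2})$, while $\mathbb P_nR$ and $\mathbb P_n(R\epsilon^2)$ tend to $1$ in probability.

The two smallest $Z_i$ satisfy $(nZ_{(1)},nZ_{(2)})\to_d(E_1,E_1+E_2)$, where $E_1$ and $E_2$ are independent standard exponentials. With probability tending to one, $I_{Z_{(1)}}$ therefore meets no other $I_{Z_i}$.

On $I_{Z_{(1)}}$, the first term of the equation for $\beta$ is uniformly $O_p(n^{-1/3})$. Since $|1-R|$ is bounded away from zero, the second term takes values of both signs whose size is at least a constant times $n^{-1}Z_{(1)}^{-3/4}$. This size is of exact order $n^{-1/4}$. By the intermediate value theorem, with probability tending to one there is a root $\hat\beta\in I_{Z_{(1)}}$. This root has exact order $n^{-1/3}$, and the corresponding $\hat\sigma$ tends to $1$ in probability. $\square$

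## S.3 Proof of Proposition 2

In any model with $C\perp X\mid(Y,Z)$, the density of $X$ given $O$ on $\{\Delta=0\}$ is proportional to $I(x>W)f_{Y|X,Z}(Y,x,Z)f_{X|Z}(x,Z)$. Hence

$$
\Phi_{\rm MLE}(O;\theta_0,\gamma_0)=E\{S(Y,X,Z;\theta_0)\mid O\}, \tag{S.1}
$$

which has mean zero.

Take $Z$ constant, $X$ exponential with rate $\gamma_0=1$, and $Y=\beta+X+\epsilon$ with $\theta_0=(0,1)$. Given $(Y,X)$, let $C$ be exponential with mean $e^Y$. The AFT estimate of the rate is $\hat\gamma=\mathbb P_n\Delta/\mathbb P_nW$. For $s>0$, the function $q(s,x)=\mathrm{pr}(C\ge s\mid X=x)=E\exp(-se^{-x-\epsilon})$ is strictly increasing in $x$. Therefore

$$
E\Delta=\int_0^\infty e^{-s}q(s,s)\,ds<\int_0^\infty\!\!\int_s^\infty e^{-x}q(s,x)\,dx\,ds=EW,
$$

and $\hat\gamma$ converges almost surely to some $\gamma^*\in(0,1)$.

The $\beta$ component of $\Phi_{\rm MLE}$ is $\sigma^{-2}\{Y-\beta-\Delta W-(1-\Delta)\mu\}$. Here $\mu$ is the mean of the $\mathrm{Normal}(a,\sigma^2)$ law truncated to $(W,\infty)$, with $a=Y-\beta-\gamma\sigma^2$. The derivative $\partial\mu/\partial\gamma$ is minus the variance of that truncated law. The expectation of this component is thus strictly increasing in $\gamma$. It is zero at $(\theta_0,1)$, so it is negative at $(\theta_0,\gamma^*)$.

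Since $W\le\mu\le\max(a,W)+\sigma$, Lemma S1 applies near $(\theta_0,\gamma^*)$. The sample average of this component is therefore eventually negative throughout a fixed neighborhood of that point, which rules out a consistent sequence of solutions. $\square$

## S.4 Proof of Theorem 1: Consistency and asymptotic normality of the AIPW estimator

### S.4.1 Unbiasedness

We first use the conditioning argument of Robins and others (1994). We have $W=X$ when $\Delta=1$, and $E(\Delta\mid Y,X,Z)=\pi(Y,X,Z;\eta_0)$. The weight thus has conditional mean one, and

$$
E\{\Phi_{\rm AIPW}(O;\theta,\eta_0)\mid Y,X,Z\}=S(Y,X,Z;\theta). \tag{S.2}
$$

At $\theta_0$ the components of $S$ are $\sigma_0^{-2}\epsilon\,\partial m/\partial\beta$ and $\sigma_0^{-3}(\epsilon^2-\sigma_0^2)$. Both have mean zero given $(X,Z)$.

For the censoring score we use the information inequality, as in Wald (1949). Splitting on $\Delta$ gives

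$$
E(p_\eta/p_{\eta_0}\mid Y,X,Z)\le\pi(Y,X,Z;\eta)+\int_{c<X}f_{C|Y,Z}(c,Y,Z;\eta)\,dc=1 .
$$

Let $u=E\Phi_{\rm AFT}(O;\eta_0)$. For small $v$, the bound $\log x\le x-1$ and (R1) yield

$$
0\ge E\log\frac{p_{\eta_0+v}}{p_{\eta_0}}
=E\int_0^1v^{\rm T}\Phi_{\rm AFT}(O;\eta_0+sv)\,ds\ge v^{\rm T}u-\|v\|^2EL .
$$

Taking $v$ to be a small positive multiple of $u$ forces $u=0$. Hence $M(t_0)=0$.

### S.4.2 Consistency

Define the normalized remainder $r_t$ by

$$
\psi_t=\psi_{t_0}+D(t-t_0)+\|t-t_0\|\,r_t,\qquad r_{t_0}=0. \tag{S.3}
$$

It is continuous away from $t_0$ because $\psi_t$ is, and it is continuous at $t_0$ by the definition of $D$. Condition (R1) gives $\|D\|\le L$ and $\|r_t\|\le2L$. By the strong law and Lemma S1, $Er_t$ is continuous and

$$
e_n=\|\mathbb P_nD-J\|+\sup_K\|\mathbb P_nr_t-Er_t\|\to0\quad\text{almost surely}.
$$

Applying $E$ and then $\mathbb P_n-E$ to (S.3) gives, for all $t\in K$,

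$$
M(t)=J(t-t_0)+\|t-t_0\|\,Er_t, \tag{S.4}
$$

$$
\|\mathbb P_n\psi_t-\mathbb P_n\psi_{t_0}-M(t)\|\le e_n\|t-t_0\|. \tag{S.5}
$$

Choose a closed ball $U\subset K$ about $t_0$ on which $\|J^{-1}\|\,\|Er_t\|\le1/2$. By (S.4), the ratio $\|M(t)\|/\|t-t_0\|$ is at least $1/(2\|J^{-1}\|)$ on $U\setminus\{t_0\}$. On the compact set $K\setminus\mathrm{int}\,U$ the ratio is continuous and, by (R3), positive. So $\|M(t)\|\ge c\|t-t_0\|$ on $K$ for some $c>0$. At any solution $\hat t\in K$, (S.5) now gives

$$
(c-e_n)\,\|\hat t-t_0\|\le\|\mathbb P_n\psi_{t_0}\|.
$$

The right side is $O_p(n^{-1/2})$, because $\psi_{t_0}$ has mean zero and finite variance. Thus $\hat t-t_0=O_p(n^{-1/2})$.

### S.4.3 Asymptotic normality

Inserting this rate into (S.4) and (S.5), and using $Er_t\to0$ as $t\to t_0$, we obtain

$$
J(\hat t-t_0)=-\mathbb P_n\psi_{t_0}+o_p(n^{-1/2}). \tag{S.6}
$$

Multiply on the left by $(I,\,-GH^{-1})$, which turns $J$ into $(A,\,0)$. With both functions evaluated at $t_0$,

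$$
n^{1/2}(\hat\theta-\theta_0)=-A^{-1}n^{1/2}\,\mathbb P_n(\Phi_{\rm AIPW}-GH^{-1}\Phi_{\rm AFT})+o_p(1).
$$

The summands have mean zero and variance $B$, so the central limit theorem gives the stated limit. This proves the main assertion. $\square$

### S.4.4 Existence and variance estimation

*(i)* We use the fixed point device of Aitchison and Silvey (1958). Let $\rho$ be the radius of $U$, and put $T(t)=t-J^{-1}\mathbb P_n\psi_t$. For $t\in U$, (S.4) and (S.5) give

$$
\|T(t)-t_0\|\le\rho/2+\|J^{-1}\|\,(\|\mathbb P_n\psi_{t_0}\|+e_n\rho).
$$

With probability tending to one, $T$ is therefore a continuous map of the closed ball $U$ into itself. By Brouwer's theorem it has a fixed point, and that point solves (2.1).

*(ii)* The lower bound on $\|M(t)\|$ over $U$ did not use (R3), so (R1)–(R3) hold with $U$ in place of $K$. Solutions in $U$ exist by (i) and are consistent by the main assertion. Any consistent sequence lies in $U$ with probability tending to one, so the main assertion applies to it.

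*(iii)* Lemma S1, applied to the derivative on a small ball, shows that the estimates of $A$, $G$ and $H$ are consistent. Since $EL<\infty$, we have $n^{-1}\max_{i\le n}L(O_i)\to0$ almost surely. Hence

$$
\mathbb P_n\|\psi_{\hat t}-\psi_{t_0}\|^2\le n\|\hat t-t_0\|^2\cdot n^{-1}\max_{i\le n}L(O_i)\cdot\mathbb P_nL=o_p(1).
$$

The Cauchy–Schwarz inequality and the strong law then give $\mathbb P_n\psi_{\hat t}^{\otimes2}\to_pE\psi_{t_0}^{\otimes2}$. The matrix $A^{-1}BA^{-\rm T}$ is a continuous function of this limit and of $(A,G,H)$, so its estimate is consistent. $\square$

## S.5 Proof of Theorem 2: Consistency and asymptotic normality of the MLE

Identity (S.1) and the assumption on $\Phi_\gamma$ give $M(t_0)=0$. The derivation of (S.6) used only this fact and (R1)–(R3). The joint limit follows from (S.6) and the central limit theorem. If $\Phi_\gamma$ does not involve $\theta$, then $J$ is block triangular, and the last step of Section S.4.3 applies unchanged. $\square$
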